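# Running Adam from Inputs and Output Gradients: Tight Bounds on Optimizer Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam stores two numbers for every weight. Most optimizers with sublinear state avoid this cost by computing a different update. IO-Adam, for instance, replaces the squared gradient of a linear layer by a Cauchy–Schwarz upper bound built from the inputs and output gradients. We ask how much memory Adam's own update requires, and show that the answer is governed by the slack in that bound. Consider an $n\times m$ layer with finite-precision data, batch size $B$, averaging horizon $N$ and $\beta_1\le\beta_2$. Suppose the bound exceeds Adam's squared denominator by a factor of at most $\Lambda$. Then, with constant success probability, producing every entry $U$ of every update within $\varepsilon(1+|U|)$ takes

$$\tilde\Theta\big(\min\{mn,\ (m+n)\Lambda/\varepsilon^2,\ (m+n)BN\}\big)$$

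bits of state. The middle term is attained by a randomized buffer of inputs and output gradients that recovers both moments and does not need to know $\Lambda$. The matching worst-case lower bound holds for small $\varepsilon$, under mild conditions on the other parameters, for every randomized optimizer that does not read the weights. We also show that a low-rank estimate of the second moment can need rank $\Omega(\Lambda^2)$.

## 1. Introduction

Adam (Kingma & Ba, 2015) divides a moving average of the gradient by the square root of a moving average of the squared gradient. For an $n\times m$ weight matrix, these averages occupy $2mn$ numbers. Many methods reduce this cost by factorizing the averages or by restricting them to a subspace. The resulting update is generally not Adam's, and how closely it imitates Adam is usually assessed by experiment.

Chen, Huo & Yan (2026) approach the problem through the way the gradient is computed. Each entry of the gradient of a linear layer is an inner product, over the batch, between the output gradients of one neuron and the inputs of another. Their optimizer, IO-Adam, tracks the squared norms of these vectors. This takes little memory but overestimates the second moment. They introduce a buffer and Hölder exponents to narrow the gap, which leaves a question open: can a buffer of inputs and output gradients close the gap, and how large must it be?

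We answer this question up to logarithmic factors. Let $\Lambda$ bound the factor by which the product of squared norms exceeds Adam's squared denominator. Then $\tilde O(\Lambda/\varepsilon^2)$ bits per neuron recover Adam's whole update to accuracy $\varepsilon$, with only logarithmic dependence on the batch size and the length of training. In the worst case nothing uses substantially less, unless it is cheaper to store the moments or the recent batches directly.

The main difficulty is that the second moment adds up squares over a long history. An entry may be large because of one large gradient or because of many small ones. The first case calls for keeping many batches, and the second for keeping each batch precisely. Doing both costs about $\Lambda^2$ numbers per neuron. Our buffer keeps many batches coarsely and a few precisely, and lets each weight choose the precision at which it reads each batch.

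**Our contributions are as follows.**

- We give an optimizer that, with high probability, reproduces Adam's update entrywise on any finite-precision stream, including streams that depend on its earlier outputs. For $\beta_1\le\beta_2$ it uses $\tilde O((m+n)\Lambda/\varepsilon^2)$ bits (Theorem 3.2).
- We derive two consequences. For bounded, non-degenerate, conditionally i.i.d. samples, Adam's state fits in a polylogarithmic multiple of one batch of activations at constant accuracy. For convex losses on a box, the optimizer attains AdaGrad's regret bound, including its stabilizer term, within a factor $1+\varepsilon$ (Corollaries 3.3 and 3.4).
- We prove a lower bound that matches jointly in $m,n,B,N,\Lambda$ and $\varepsilon$, under the conditions of Theorem 4.1. We also show that factorized estimates can need quadratically more memory (Proposition 4.2).

## 2. Related Works

**Memory-Efficient Adaptive Optimizers.** Adafactor (Shazeer & Stern, 2018), SM3 (Anil et al., 2019) and IO-Adam use structured substitutes for the second moment. GaLore (Zhao et al., 2024) and AdamSNSM (Nguyen & Nguyen, 2024) keep moments in subspaces or share them between coordinates. Quantization (Dettmers et al., 2022) shrinks the state by a constant factor. Spring et al. (2019) store the moments in count sketches, whose error depends on a norm of the whole sketched vector and so favors its largest entries. Hu et al. (2026) prove local minimax bounds for continuous summaries of the second-moment scale, while keeping dense momentum. We know of no earlier tight memory bound for approximating Adam's update entrywise. Table 1 compares these approaches.

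*Table 1.* State size and relation to Adam's moments.

| Method | Relation to Adam | State |
|---|---|---|
| Adam | Exact | $2mn$ numbers |
| Adafactor | Rank-one second moment, no momentum | $m+n$ numbers |
| IO-Adam, buffer size $b$ | Rank-$b$ second moment | $(m+n)b$ numbers, plus momentum |
| This paper | Both moments, entrywise accuracy $\varepsilon$ | $\tilde O((m+n)\Lambda/\varepsilon^2)$ bits |

**Sketching.** For a single batch, our problem is that of compressing inner products. Random projections (Johnson & Lindenstrauss, 1984) give additive error $\varepsilon$ on unit vectors with $\tilde O(\varepsilon^{-2})$ bits per vector, and Alon & Klartag (2017) give tight bounds. Theorem 3.1 shows that the root mean square of a whole stream of inner products costs the same, up to logarithms. For $B=1$, the second moment is itself an inner product of two histories, and coordinated sampling applies (Daliri et al., 2024).

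Storing terms at random precisions is the idea of precision sampling (Andoni et al., 2011), which builds on Indyk & Woodruff (2005). Its reconstruction allows adversarial errors, so relative errors in the terms carry over to the sum. Our decoder instead makes them cancel, which gives the optimal dependence on $\varepsilon$. We also borrow reweighting by a survival probability (Rhee & Glynn, 2015), sampling rates computed from the current estimate (Cohen et al., 2016), and fresh randomness as a defense against adaptive streams (Braverman et al., 2021). The lower bound uses Hadamard decoding in the manner of Dwork & Yekhanin (2008).

## 3. Recovering Adam from Buffered Inputs and Output Gradients

### 3.1. Preliminaries

At step $t\le T$, a linear layer has inputs $X_t\in\mathbb R^{m\times B}$ and output gradients $\Delta_t\in\mathbb R^{n\times B}$. Denote their rows by $x_{t,j}$ and $\delta_{t,i}$. The weight gradient is $G_t=\Delta_tX_t^\top$, so $G_{t,ij}=\langle\delta_{t,i},x_{t,j}\rangle$.

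We assume that all entries of $X_t$ and $\Delta_t$ are integers of absolute value at most $Q$, and that Adam's stabilizer is an integer $\nu\in[1,Q^2]$. Fixed-point and floating-point data take this form after rescaling. A batch may depend on everything that happened at earlier steps.

Let $0\le\beta_1\le\beta_2\le1$. For $k\in\{1,2\}$, put

$$N^{(k)}_t=\sum_{r=0}^{t-1}\beta_k^r,\qquad w^{(k)}_{s,t}=\frac{\beta_k^{t-s}}{N^{(k)}_t}.$$

With all operations taken entrywise, the bias-corrected moments, denominator and update of Adam are

$$M_t=\sum_{s\le t}w^{(1)}_{s,t}G_s,\qquad V_t=\sum_{s\le t}w^{(2)}_{s,t}G_s^2,\qquad H_t=\sqrt{V_t}+\nu,\qquad U_t=\frac{M_t}{H_t}.\tag{1}$$

IO-Adam starts from the bound $G_{t,ij}^2\le\|\delta_{t,i}\|^2\|x_{t,j}\|^2$. We measure its right side against Adam's denominator:

$$\Gamma_{t,ij}=\frac{\|\delta_{t,i}\|^2\|x_{t,j}\|^2}{H_{t,ij}^2},\qquad \Lambda_t=\max\Big\{1,\ \frac{\sum_i\max_j\Gamma_{t,ij}+\sum_j\max_i\Gamma_{t,ij}}{m+n}\Big\}.\tag{2}$$

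A *$\Lambda$-stream* is one with $\Lambda_t\le\Lambda$ for all $t$. For $\Lambda\ge 1$ it suffices that every $\Gamma_{t,ij}\le\Lambda$.

Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $\zeta\in(0,1/2]$. Let $L=\lceil\log(2mnTBQ/(\varepsilon\zeta))\rceil$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$, and all other hidden constants are absolute.

### 3.2. A Buffer with Random Precision

We keep one buffer for each moment, with independent randomness. Fix $k$, and write $\beta=\beta_k$ and $N_s=N_s^{(k)}$. For sufficiently large constants $C_1,C_2$, set

$$\eta=\frac{\varepsilon^2}{100\,TB^2Q^4},\qquad d=\lceil C_1L\rceil,\qquad b=\lceil C_2L/\varepsilon^2\rceil .$$

**Tolerances.** At step $s$, both buffers receive tolerances $\tau_{s,ij}\in[1,4BQ^2]$. These may depend on the past and on the current batch. A *neuron* $u$ is a row index $i$ or a column index $j$, and its vector $z_{s,u}$ is $\delta_{s,i}$ or $x_{s,j}$ respectively. Its load is

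$$\gamma_{s,u}=\max\Big\{1,\ \max_{(i,j)\text{ incident to }u}\frac{\|\delta_{s,i}\|^2\|x_{s,j}\|^2}{\tau_{s,ij}^2}\Big\}.$$

**Writing a batch.** Let $q_{s,u}$ be the least power of two that is at least $b\gamma_{s,u}$. Let $P_s$ be the greatest power of two that is at most $N_s$. Put $\rho_{s,u}=q_{s,u}/P_s$.

Draw a *level* $p_s\in\{1,2,4,\dots,P_s\}$ such that

$$\Pr(p_s\ge p)=1/p\qquad\text{for }p=1,2,4,\dots,P_s.$$

Draw also independent uniform vectors $\omega^{(c)}_{s,r}\in\{\pm1\}^B$ for $c\in\{0,1,2\}$ and $r\ge1$. All neurons share these draws. If $p_s\rho_{s,u}\ge1$, neuron $u$ stores a record containing $s$, $p_s$, $\rho_{s,u}$, $\|z_{s,u}\|^2$ and the integers

$$\langle z_{s,u},\omega^{(c)}_{s,r}\rangle,\qquad c\in\{0,1,2\},\quad r\le d\,p_s\rho_{s,u}.\tag{3}$$

Otherwise it stores nothing. The sign vectors are then discarded. At time $t$, the buffer retains only the steps in the window

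$$\mathcal W^{(k)}_t=\{s\le t:\beta_k^{t-s}\ge\eta\}.$$

We also allow a set of steps, fixed in advance, to be stored *verbatim*, meaning that $\Delta_s$ and $X_s$ are kept exactly while $s$ is in the window. The other steps are called *compressed*.

### 3.3. Estimating the Two Moments

Fix an entry $(i,j)$ and a compressed step $s$, and omit these indices. Put

$$g=\langle\delta,x\rangle,\quad a=\|\delta\|\|x\|,\quad \rho=\min\{\rho_{s,i},\rho_{s,j}\},\quad h=a^2/\rho,\quad p_0=\max\{1,1/\rho\}.$$

For each power of two $p\in[p_0,P_s]$, define three independent estimates of $g$ and an error radius:

$$g^{(c)}_p=\frac1{dp\rho}\sum_{r=1}^{dp\rho}\langle\delta,\omega_r^{(c)}\rangle\langle x,\omega_r^{(c)}\rangle,\qquad R_p=\sqrt{h/p}.$$

The two records determine $g_p^{(c)}$ whenever $p_0\le p\le p_s$.

**First moment.** We read the batch at the coarsest level:

$$Z^{(1)}_s=p_0\,g^{(1)}_{p_0}\,\mathbf 1[p_0\le p_s].\tag{4}$$

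**Second moment.** We use the family $c=0$ to find the first level at which the gradient is visible above the noise. Let $p_*$ be the least $p$ with $|g_p^{(0)}|>2R_p$, and let $p_*=\infty$ if there is none. The other two families then estimate the square:

$$Z^{(2)}_s=\begin{cases}p_*\max\{0,\ g^{(1)}_{p_*}g^{(2)}_{p_*}\}&\text{if }p_*\le p_s,\\0&\text{otherwise.}\end{cases}\tag{5}$$

Both quantities can be computed from the records by scanning the levels up to $p_s$. If either record is missing, then $p_0>p_s$ and the value is zero. For a verbatim step we put $Z_s^{(k)}=g^k$. The moment estimates are

$$\hat M_t=\sum_{s\in\mathcal W^{(1)}_t}w^{(1)}_{s,t}Z^{(1)}_s,\qquad \hat V_t=\sum_{s\in\mathcal W_t^{(2)}}w^{(2)}_{s,t}Z^{(2)}_s.$$

A small gradient becomes visible only at a high level, which is rarely stored. However, the weight $p_*$ is then of order $h/g^2$, so each contribution to the second moment is still $O(h)$.

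To state the guarantee, let $\theta_{s,t}=N_s^{(2)}w^{(2)}_{s,t}\in[0,1]$ and $\bar\tau_t=\max_{s\le t}\sqrt{\theta_{s,t}}\,\tau_s$.

**Theorem 3.1 (Prescribed tolerances).** *For any stream and tolerances as above, the following holds with probability at least $1-\zeta$. For all $t\le T$ and all entries,*

$$|\hat M_t-M_t|\le\varepsilon\bar\tau_t,\qquad \big|\sqrt{\hat V_t}-\sqrt{V_t}\big|\le\varepsilon\bar\tau_t .$$

*Moreover, the compressed steps occupy $O(L^5(m+n)\bar\gamma/\varepsilon^2)$ bits at every time, where $\bar\gamma$ is the largest value of $\frac1{m+n}\sum_u\gamma_{s,u}$ over the compressed steps so far. Each verbatim step in the window occupies $O(L(m+n)B)$ bits.*

The proof is in Appendix A. As an example, suppose $\|\delta_{t,i}\|\le\alpha_i$ and $\|x_{t,j}\|\le\alpha'_j$ for known constants in $[1,\sqrt BQ]$. Taking $\tau_{s,ij}=\alpha_i\alpha_j'$ gives $\bar\gamma=1$. Thus $\tilde O(\varepsilon^{-2})$ bits per neuron recover both $M_{t,ij}$ and $\sqrt{V_{t,ij}}$ within $\varepsilon\alpha_i\alpha'_j$.

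### 3.4. The Connection to Adam

#### 3.4.1. Accuracy of the Update

For relative accuracy, the tolerance should be Adam's denominator. We do not have it, but the buffer and the current batch give a sufficient substitute. With $\hat V_0=0$, set

$$\tau_t=\min\Big\{4BQ^2,\ \sqrt{\big(1-1/N^{(2)}_t\big)\hat V_{t-1}+G_t^2/N^{(2)}_t}+\nu\Big\}.\tag{6}$$

> **Algorithm 1.** Adam from buffers, step $t$
>
> **Input:** $\Delta_t$, $X_t$, and the two buffers, run with accuracy parameter $\varepsilon/8$.
>
> 1. Evaluate Eq. 6 entry by entry, keeping only the loads $\gamma_{t,u}$.
> 2. Write the batch to each buffer, and delete the records that have left its window.
> 3. Evaluate $\hat M_t$ and $\hat H_t=\sqrt{\hat V_t}+\nu$ entry by entry, and output $\hat U_t=\hat M_t/\hat H_t$.

Each entry uses only the records of its two neurons, so no $n\times m$ array has to be stored.

**Theorem 3.2 (Recovering Adam).** *On any stream as in Section 3.1, with probability at least $1-\zeta$, Algorithm 1 satisfies, for all $t\le T$ and all entries,*

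$$|\hat M_t-M_t|\le\tfrac\varepsilon4H_t,\qquad|\hat H_t-H_t|\le\tfrac\varepsilon4H_t,\qquad|\hat U_t-U_t|\le\varepsilon(1+|U_t|).$$

*On the same event, the compressed steps occupy $O(L^5(m+n)\Lambda/\varepsilon^2)$ bits, where $\Lambda$ is the largest $\Lambda_s$ over the compressed steps so far.*

The accuracy is unconditional. Only the memory depends on $\Lambda$, which is not an input to the algorithm.

#### 3.4.2. Independent Samples

In the first few steps, some entries of $V_t$ may be small by accident, which makes $\Lambda_t$ large. Storing those steps verbatim removes the problem.

**Corollary 3.3.** *Suppose that, given the past, the $B$ samples $(\delta,x)\in\mathbb R^n\times\mathbb R^m$ of each batch are i.i.d. Suppose there are fixed $\alpha_i,\alpha_j'>0$ and a known $\kappa\in(0,1]$ such that, for all $i,j$,*

$$|\delta_i|\le\alpha_i,\qquad|x_j|\le\alpha'_j,\qquad\mathbb E[\delta_i^2x_j^2\mid\text{past}]\ge\kappa(\alpha_i\alpha_j')^2 .$$

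*Store verbatim the steps with $N_s^{(2)}<CL/\kappa$, for a large constant $C$. Then, with probability at least $1-2\zeta$, Algorithm 1 has the accuracy of Theorem 3.2 and uses $O(L^5(m+n)B/(\kappa\varepsilon^2))$ bits in total.*

#### 3.4.3. Regret Analysis

**Corollary 3.4.** *Let $f_1,\dots,f_T$ be convex on a box whose sides have length at most $D_\infty$. Take $\beta_1=0$ and $\beta_2=1$. Let $W_{t+1}$ be the projection of $W_t-D_\infty\hat U_t/\sqrt{2t}$ onto the box. If the subgradients $G_t\in\partial f_t(W_t)$ are given by a $\Lambda$-stream, then with probability at least $1-\zeta$ the state has $O(L^5(m+n)\Lambda/\varepsilon^2)$ bits and, for all $W$ in the box,*

$$\sum_{t\le T}\big(f_t(W_t)-f_t(W)\big)\le(1+\varepsilon)\sqrt2\,D_\infty\sum_{i,j}\Big(\sqrt{\textstyle\sum_tG_{t,ij}^2}+\nu\sqrt T\Big).$$

Apart from the stabilizer term and the factor $1+\varepsilon$, this is the bound of diagonal AdaGrad (Duchi et al., 2011). Theorem 3.2 and both corollaries are proved in Appendix B.

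## 4. How Much Memory Is Necessary

### 4.1. Arbitrary Optimizers

An *$S$-bit optimizer* carries $S$ bits from one step to the next. It knows $t$ and all parameters, sees the current batch, and may use randomness and unlimited computation. It outputs $\hat U_t$ and does not read the weights. Call it *$\varepsilon$-accurate* if, on every $\Lambda$-stream, with probability at least $2/3$, we have $|\hat U_t-U_t|\le\varepsilon(1+|U_t|)$ for all steps and entries.

**Theorem 4.1 (The memory of Adam).** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Suppose*

$$m,n\ge8,\quad T\ge3,\quad \beta_2\ge\tfrac12,\quad \beta_1\le\beta_2,\quad \Lambda\ge1920,\quad \varepsilon\le\varepsilon_0,\quad Q\ge2\nu\sqrt{\min\{m,n\}}.$$

*Let $N=\min\{T,1/(1-\beta_2)\}$, take $\zeta=1/3$ in $L$, and put*

$$S^*=\min\{mn,\ (m+n)\Lambda/\varepsilon^2,\ (m+n)BN\}.$$

*Then the least $S$ for which an $\varepsilon$-accurate $S$-bit optimizer exists satisfies*

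$$cS^*\le S\le CL^5S^*.$$

*The lower bound holds even for streams fixed in advance on which every $\Gamma_{t,ij}\le\Lambda$, and even if the optimizer can reread its random bits at no cost.*

The three terms correspond to storing the moments, running Algorithm 1, and storing the recent batches. The best of these three methods is therefore optimal up to logarithmic factors.

### 4.2. Low-Rank Estimates

Adafactor and IO-Adam represent the second moment as a product of two thin matrices. No rule for choosing these factors attains the rate of Theorem 3.2.

**Proposition 4.2.** *Let $B\ge4$ be a power of four, $m=n=8B^2$, $Q\ge\sqrt B$ and $\beta_2\ge1/2$. There is a two-step $\Lambda$-stream with $\Lambda=3B$ on which every matrix $\tilde V$ with $|\tilde V-V_2|\le V_2/4$ entrywise has rank at least $\Lambda^2/36=n/32$.*

On this stream the factors contain $\Omega(n^2)$ numbers, whereas Algorithm 1 uses $\tilde O(n^{3/2})$ bits at constant accuracy. Both results of this section are proved in Appendix C.

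## 5. Conclusion

The slack in the Cauchy–Schwarz bound behind IO-Adam determines, up to logarithms, the worst-case memory needed to compute Adam's update. A buffer of inputs and output gradients attains this limit when it stores batches at random precisions and is read separately for each weight.

The result has three limitations. First, it compares our update with the one Adam would compute from the same gradient history, and does not assert that two separate training runs stay close. Second, the saving disappears once $\Lambda/\varepsilon^2$ reaches the layer width. This can happen with large, noisy batches, and Theorem 4.1 shows that it is unavoidable in the worst case. Third, we have not optimized the factor $L^5$, and we make no claim about practical efficiency.

## References

Alon, N., Babai, L., and Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

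Alon, N. and Klartag, B. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

Andoni, A., Krauthgamer, R., and Onak, K. Streaming algorithms via precision sampling. *FOCS*, 2011.

Anil, R., Gupta, V., Koren, T., and Singer, Y. Memory efficient adaptive optimization. *NeurIPS*, 2019.

Braverman, V., Hassidim, A., Matias, Y., Schain, M., Silwal, S., and Zhou, S. Adversarial robustness of streaming algorithms through importance sampling. *NeurIPS*, 2021.

Chen, Y., Huo, Z., and Yan, J. IO-Adam: Rethinking memory-efficient adaptive optimizers from gradient computation. *ICML*, 2026.

Cohen, M. B., Musco, C., and Pachocki, J. Online row sampling. *APPROX*, 2016.

Daliri, M., Freire, J., Musco, C., Santos, A., and Zhang, H. Sampling methods for inner product sketching. *PVLDB*, 2024.

Dettmers, T., Lewis, M., Shleifer, S., and Zettlemoyer, L. 8-bit optimizers via block-wise quantization. *ICLR*, 2022.

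Duchi, J., Hazan, E., and Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

Dwork, C. and Yekhanin, S. New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*, 2008.

Hu, K., Shah, S. S. A., and Huang, H. Marc: Preserving adaptive updates with limited optimizer state. arXiv:2612.20521, 2026.

Indyk, P. and Woodruff, D. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

Johnson, W. B. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

Kingma, D. P. and Ba, J. Adam: A method for stochastic optimization. *ICLR*, 2015.

Nguyen, T. H. and Nguyen, H. L. Efficient adaptive optimization via subset-norm and subspace-momentum. arXiv:2411.07120, 2024.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

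Shazeer, N. and Stern, M. Adafactor: Adaptive learning rates with sublinear memory cost. *ICML*, 2018.

Spring, R., Kyrillidis, A., Mohan, V., and Shrivastava, A. Compressing gradient optimizers via count-sketches. *ICML*, 2019.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Zhao, J., Zhang, Z., Chen, B., Wang, Z., Anandkumar, A., and Tian, Y. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

## A. Proof for Theorem 3.1

We begin with two properties of the averaging weights.

**Lemma A.1.** *For $k\in\{1,2\}$ and $s\le t$,*

$$N_s^{(k)}w_{s,t}^{(k)}\le\theta_{s,t}\le1,\qquad\sum_{s\in\mathcal W_t^{(k)}}\frac1{N_s^{(k)}}=O(L).$$

*Proof.* For $\beta>0$, the reciprocal of $N_sw_{s,t}$ equals $1+\sum_{r=1}^{t-s}\beta^{-r}/N_s$. This is at least $1$ and is nonincreasing in $\beta$. The first claim follows, with the case $\beta=0$ by continuity.

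For the second claim, $1/N_s=(1-\beta)+\beta^s/N_s\le(1-\beta)+1/s$. If $\beta<1$, the window has at most $1+\log(1/\eta)/(1-\beta)$ steps. In every case the sum is at most $2+\log(1/\eta)+\log T$. $\square$

Next fix a buffer, a compressed step and an entry, and condition on the past, the batch and the tolerances. We use the notation of Section 3.3. Call an estimate $g^{(c)}_p$ *accurate* if $|g^{(c)}_p-g|\le R_p$. Let $\tilde g^{(c)}_p$ be its projection onto $[g-R_p,g+R_p]$.

**Lemma A.2.** *If $C_1$ is large enough, then with probability at least $1-\zeta/4$ all estimates are accurate, over all buffers, steps and entries. Moreover, $|(\mathbb E\tilde g^{(c)}_p)^k-g^k|\le\eta$ for $k=1,2$.*

*Proof.* The variable $\langle\delta,\omega\rangle\langle x,\omega\rangle$ has mean $g$. As a product of two sub-Gaussian variables, it has sub-exponential norm $O(a)$. Bernstein's inequality (Vershynin, 2018, Section 2.8) says that an average of $J$ independent copies deviates from $g$ by more than $ay$ with probability at most $2\exp(-c_0J\min\{y,y^2\})$, for an absolute $c_0>0$. Take $J=dp\rho$ and $y=(p\rho)^{-1/2}\le1$. An estimate is then inaccurate with probability at most $2e^{-c_0d}$. There are $O(mnTL)$ estimates, so a union bound gives the first claim.

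We always have $|g_p^{(c)}|\le B^2Q^2$ and $|g|,R_p\le a\le BQ^2$. Hence $|\mathbb E\tilde g_p^{(c)}-g|\le4B^2Q^2e^{-c_0d}$ and $|\mathbb E\tilde g_p^{(c)}|+|g|\le3BQ^2$. The second claim follows for large $C_1$. $\square$

Define $\tilde Z^{(k)}$ by Eqs. 4 and 5, with $\tilde g^{(1)},\tilde g^{(2)}$ in place of $g^{(1)},g^{(2)}$. If some test estimate $g_p^{(0)}$ is inaccurate, put $\tilde Z^{(2)}=g^2$ instead. On the event of Lemma A.2 we have $\tilde Z^{(k)}=Z^{(k)}$.

**Lemma A.3.** *We have $h\le\tau^2N_s/b$. Condition also on the vectors $\omega^{(0)}$, and let $\mu$ be the conditional mean of $\tilde Z^{(k)}$.*

1. *For $k=1$, we have $|\mu-g|\le\eta$, and $\mathbb Ee^{\lambda(\tilde Z^{(1)}-\mu)}\le e^{4\lambda^2h}$ whenever $|\lambda|\le b/(2\tau N_s)$.*
2. *For $k=2$, we have $|\mu-g^2|\le\eta+9\tau^2/b$, and $\mathbb Ee^{\lambda(\tilde Z^{(2)}-\mu)}\le e^{288\lambda^2hg^2}$ whenever $|\lambda|\le b/(72\tau^2N_s)$.*

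*Proof.* We use two standard bounds. If $Y$ lies within $R$ of a constant, Hoeffding's lemma gives $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2R^2/2}$. If $|\lambda Y|\le1$, the inequality $e^y\le1+y+y^2$ gives $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2\mathbb EY^2}$.

The definition of the loads gives $\rho P_s\ge b\max\{1,a^2/\tau^2\}\ge ba/\tau$. Therefore

$$h\le\frac{\tau^2P_s}{b}\le\frac{\tau^2N_s}b,\qquad\frac a\rho\le\frac{\tau N_s}b.\tag{7}$$

*First moment.* Since $\Pr(p_s\ge p_0)=1/p_0$, we have $\mu=\mathbb E\tilde g^{(1)}_{p_0}$, and Lemma A.2 bounds the bias. If $p_0=1$, then $\tilde Z^{(1)}$ lies within $\sqrt h$ of $g$, and Hoeffding's lemma applies. Otherwise $p_0=1/\rho$ and $R_{p_0}=a$. Then $|\tilde Z^{(1)}|\le2a/\rho\le2\tau N_s/b$ and $\mathbb E(\tilde Z^{(1)})^2\le4a^2/\rho=4h$, so the second bound applies.

*Second moment.* If a test estimate is inaccurate, the claims are trivial. Assume that all are accurate. The level $p_*$ is fixed by the conditioning.

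If $p_*=\infty$, then $\tilde Z^{(2)}=0$ and $|g|\le3R_{P_s}$. Thus $g^2\le9h/P_s\le9\tau^2/b$ by Eq. 7, as required.

Now let $p_*<\infty$ and write $R=R_{p_*}$. The test passed, so $|g|>R$. Consequently the product $Y=\tilde g^{(1)}_{p_*}\tilde g^{(2)}_{p_*}$ satisfies

$$0\le Y\le4g^2,\qquad|Y-g^2|\le3|g|R.$$

The two factors and $p_s$ are independent, so $\mu=\mathbb EY=(\mathbb E\tilde g^{(1)}_{p_*})^2$. Lemma A.2 bounds the bias.

If $p_*=1$, then $\tilde Z^{(2)}=Y$ and $R^2=h$, and Hoeffding's lemma applies.

If $p_*>1$, then $p_*\ne p_0$, since $p_*=p_0>1$ would give $R=a\ge|g|$. So the test was run at level $p_*/2$ and failed. This gives $|g|\le3\sqrt2R$, that is, $p_*g^2\le18h$. Hence

$$0\le\tilde Z^{(2)}\le4p_*g^2\le72h,\qquad\mathbb E(\tilde Z^{(2)})^2\le72h\cdot\mathbb EY\le288hg^2 .$$

The second bound and Eq. 7 complete the proof. $\square$

**Lemma A.4.** *Let $\xi_s$ be adapted to a filtration $(\mathcal F_s)$, and let $\sigma_s,K_s\ge0$ be $\mathcal F_{s-1}$-measurable. Suppose $\mathbb E[e^{\lambda\xi_s}\mid\mathcal F_{s-1}]\le e^{\lambda^2\sigma_s^2}$ whenever $|\lambda|K_s\le1$. For fixed $\lambda,\ell>0$, with probability at least $1-2e^{-\ell}$,*

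$$\lambda\max_sK_s\le1\quad\Longrightarrow\quad\Big|\sum_s\xi_s\Big|\le\lambda\sum_s\sigma_s^2+\frac\ell\lambda .$$

*Proof.* For either sign, $\exp\big(\sum_s\mathbf 1[\lambda K_s\le1](\pm\lambda\xi_s-\lambda^2\sigma_s^2)\big)$ has expectation at most one. Apply Markov's inequality. $\square$

**Proof of Theorem 3.1.**

*Concentration.* Fix $k$, $t$ and an entry, and abbreviate $w_s=w^{(k)}_{s,t}$ and $\bar\tau=\bar\tau_t\ge1$. Let $\mathcal F_{s-1}$ contain everything before step $s$, together with batch $s$, its tolerances, and the vectors $\omega_s^{(0)}$ of buffer $k$. For compressed steps in the window, put $\xi_s=w_s(\tilde Z_s^{(k)}-\mu_s)$. For all other steps, put $\xi_s=\sigma_s=K_s=0$.

Lemma A.1 gives $w_sN_s\tau_s^2\le\bar\tau^2$ and $w_sN_s\tau_s\le\bar\tau$. By Lemma A.3, the hypothesis of Lemma A.4 therefore holds with

$$k=1:\quad\sum_s\sigma_s^2\le\frac{4\bar\tau^2}b,\quad K_s\le\frac{2\bar\tau}b;\qquad\qquad k=2:\quad\sum_s\sigma_s^2\le\frac{288\bar\tau^2V_t}b,\quad K_s\le\frac{72\bar\tau^2}b .$$

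Put $A=\varepsilon\bar\tau$ for $k=1$, and $A=\varepsilon\bar\tau(\sqrt{V_t}+\varepsilon\bar\tau)$ for $k=2$. This quantity is random, but it always lies in $[\varepsilon^2,20B^2Q^4]$.

Apply Lemma A.4 with $\lambda=16\ell\,2^{-r}$, for each of the $O(L)$ integers $r$ such that $2^r\in[\varepsilon^2,40B^2Q^4]$. For a suitable $\ell=O(L)$, all its conclusions hold, over all $r,k,t,i,j$, with probability at least $1-\zeta/4$.

On this event choose $r$ with $A\le2^r<2A$. Then $\ell/\lambda\le A/8$. For both values of $k$, the bounds above give

$$\lambda\max_sK_s=O\Big(\frac{\ell}{b\varepsilon^2}\Big),\qquad\lambda\sum_s\sigma_s^2=O\Big(\frac{\ell A}{b\varepsilon^2}\Big).$$

Taking $C_2$ large, we obtain $|\sum_s\xi_s|\le A/4$.

*Bias.* The steps outside the window contribute at most $T\eta(BQ^2)^2=\varepsilon^2/100$ to the true moment. Inside the window, the total bias is at most $\eta$ for $k=1$. For $k=2$, it is at most

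$$\eta+\frac9b\sum_{s\in\mathcal W_t^{(2)}}w_s\tau_s^2\le\eta+\frac{9\bar\tau^2}b\sum_{s\in\mathcal W_t^{(2)}}\frac1{N_s}=\eta+O\Big(\frac{L\bar\tau^2}b\Big).$$

For large $C_2$, these errors add up to at most $\varepsilon^2\bar\tau^2/4$ when $k=2$, and to at most $\varepsilon^2/50$ when $k=1$. Both are at most $A/4$.

On the event of Lemma A.2, each moment is thus estimated within $A/2$. This proves the claim for $M_t$. For $V_t$, use

$$\big|\sqrt{\hat V_t}-\sqrt{V_t}\big|\le\frac{|\hat V_t-V_t|}{\sqrt{V_t}}\quad\text{if }\sqrt{V_t}\ge\varepsilon\bar\tau,\qquad\big|\sqrt{\hat V_t}-\sqrt{V_t}\big|\le\sqrt{|\hat V_t-V_t|}\quad\text{otherwise.}$$

In both cases the right side is at most $\varepsilon\bar\tau$.

*Memory.* Every stored number has $O(L)$ bits. A record exists only when $p_s\rho_{s,u}\ge1$, so it occupies $O(dLp_s\rho_{s,u})$ bits including its header. Since $q_{s,u}\le2b\gamma_{s,u}$, step $s$ occupies

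$$O\big(dLb(m+n)\bar\gamma\cdot p_s/P_s\big)$$

bits. The variables $p_s/P_s\in[0,1]$ are independent, and their means are at most $(1+\log_2P_s)/P_s=O(L/N_s)$. By Lemma A.1 and the Chernoff bound, their sum over every window of both buffers is $O(L^2)$, with probability at least $1-\zeta/4$. The total is $O(dL^3b(m+n)\bar\gamma)=O(L^5(m+n)\bar\gamma/\varepsilon^2)$ bits. The cost of a verbatim step is immediate. $\square$

## B. Proofs for Section 3.4

**Proof of Theorem 3.2.** Work on the event of Theorem 3.1 with accuracy $\varepsilon/8$. The definition of $V_t$ gives $\theta_{s,t}V_s\le V_t$, and hence

$$\sqrt{\theta_{s,t}}\,H_s\le H_t.\tag{8}$$

We show by induction on $t$ that $|\tau_t-H_t|\le H_t/4$ and that both moment bounds hold.

We have $V_t=\theta_{t-1,t}V_{t-1}+G_t^2/N_t^{(2)}$, where $\theta_{t-1,t}=1-1/N_t^{(2)}$. For $y,y',z\ge0$ we have $|\sqrt{y+z}-\sqrt{y'+z}|\le|\sqrt y-\sqrt{y'}|$. So the second argument of the minimum in Eq. 6 differs from $H_t$ by at most

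$$\sqrt{\theta_{t-1,t}}\,|\hat H_{t-1}-H_{t-1}|\le\tfrac\varepsilon4H_t .$$

For $t=1$ the difference is zero. Since $H_t\le2BQ^2$, the cap in Eq. 6 is inactive, and $|\tau_t-H_t|\le H_t/4$. Eq. 8 now gives $\bar\tau_t\le2H_t$. Theorem 3.1 then yields both moment bounds at time $t$, completing the induction.

For the update,

$$|\hat U_t-U_t|\le\frac{|\hat M_t-M_t|+|U_t|\,|\hat H_t-H_t|}{\hat H_t}\le\frac{\varepsilon/4}{1-\varepsilon/4}(1+|U_t|)\le\varepsilon(1+|U_t|).$$

Finally, $\tau_s\ge H_s/2$ implies $\bar\gamma\le1+4\Lambda\le5\Lambda$, which gives the memory bound. $\square$

**Proof of Corollary 3.3.** Fix an entry and divide its gradients by $\alpha_i\alpha_j'$. Given the past, $G$ is then a sum of $B$ i.i.d. variables in $[-1,1]$, with some mean $\mu$ and variance $\sigma^2$. Put $v=\mathbb EG^2=B\sigma^2+B^2\mu^2\ge B\kappa$. Then

$$\mathbb EG^4\le8(B^4\mu^4+4B\sigma^2+3B^2\sigma^4)\le32v(v+1).$$

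Apply $\min\{y,A\}\ge y-y^2/(4A)$ with $A=16(v+1)$ to obtain $\mathbb E\min\{G^2,A\}\ge v/2$. It follows that

$$\mathbb E\min\{G^2,B\}\ge\min\{1,B/A\}\,\frac v2\ge\frac{B\kappa}{64}.$$

Let $Y_s=\min\{G_s^2,B\}/B\in[0,1]$. For $y\in[0,1]$, the inequality $e^{-yY_s}\le1-yY_s/2$ gives $\mathbb E[e^{-yY_s}\mid\text{past}]\le e^{-y\kappa/128}$. Iterate this with $y=\beta_2^{t-s}$ and apply Markov's inequality. With probability at least $1-e^{-\ell}$,

$$\sum_{s\le t}\beta_2^{t-s}Y_s\ge\kappa N_t^{(2)}/128-\ell .$$

Take $\ell=\log(mnT/\zeta)$ and a union bound. For $C\ge256$, every compressed step then has $V_t\ge B\kappa/256$ in these units. The product of squared norms is at most $B^2$, so $\Lambda_t\le256B/\kappa$.

By Lemma A.1, the window $\mathcal W^{(2)}_t\supseteq\mathcal W_t^{(1)}$ contains $O(L^2/\kappa)$ verbatim steps. They occupy $O(L^3(m+n)B/\kappa)$ bits. Theorem 3.2 covers the remaining steps. $\square$

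**Proof of Corollary 3.4.** With $\beta_1=0$, take $\hat M_t=G_t$, which is exact and available from the current batch. With $\beta_2=1$, we have $t\hat V_t=\sum_{s\le t}Z_s^{(2)}$, which is nondecreasing because $Z_s^{(2)}\ge0$. Thus $A_t=\sqrt t\,\hat H_t$ is nondecreasing entrywise. The step is $\alpha G_t/A_t$ with $\alpha=D_\infty/\sqrt2$.

Projection onto the box is nonexpansive in each coordinate. For each entry,

$$G_t(W_t-W)\le\frac{A_t}{2\alpha}\big[(W_t-W)^2-(W_{t+1}-W)^2\big]+\frac{\alpha G_t^2}{2A_t}.$$

By convexity and monotonicity of $A_t$, the regret is at most

$$\sum_{i,j}\Big(\frac{D_\infty^2A_{T,ij}}{2\alpha}+\frac\alpha2\sum_t\frac{G_{t,ij}^2}{A_{t,ij}}\Big).$$

Write $\Sigma_t=\sum_{s\le t}G_s^2$. By Theorem 3.2, $A_t$ is within a factor $1\pm\varepsilon/4$ of $\sqrt{\Sigma_t}+\nu\sqrt t$. Also $\sum_tG_t^2/\sqrt{\Sigma_t}\le2\sqrt{\Sigma_T}$, with zero terms omitted. The claim follows from $(1+\varepsilon/4)+(1-\varepsilon/4)^{-1}\le2(1+\varepsilon)$. $\square$

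## C. Proofs for Section 4

**Proof of Theorem 4.1.**

*Upper bound.* Storing $M_t$ and $V_t$ in fixed point with $O(L)$ bits per entry is accurate enough, because $H_t\ge1$ and the rounding errors at most add over the $T$ steps. This uses $O(Lmn)$ bits. Algorithm 1 with every step compressed, stopped if it exceeds its memory bound, uses $O(L^5(m+n)\Lambda/\varepsilon^2)$ bits. With every step verbatim, it keeps $O(LN)$ batches and uses $O(L^2(m+n)BN)$ bits.

*Lower bound.* By transposition we may assume $n\le m$. We encode $\Omega(S^*)$ bits in a stream and recover most of them from the state.

**Step 1: parameters.** Let $c_1>0$ be a small constant, chosen in Step 4, and take $\varepsilon_0^2\le c_1$. Round each of

$$\Lambda/1920,\qquad c_1/\varepsilon^2,\qquad B,\qquad\min\{T/3,\,1/(1-\beta_2)\},\qquad n/2$$

down to a power of four. Call the results $\Lambda_0,E_0,B_0,F_0,n_0$. They are all at least one. Put

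$$r=\min\{n_0,\ \Lambda_0E_0,\ B_0F_0\},$$

so that $rm=\Omega(S^*)$. Factor $r$ in two ways into powers of four,

$$r=\Lambda'E'=B'F,\qquad\Lambda'\le\Lambda_0,\quad E'\le E_0,\quad B'\le B_0,\quad F\le F_0 .$$

Set $g=\sqrt{\min\{B',E'\}}$, $J=E'/g^2$ and $K=F/J$. Then $K$ equals $F$ or $\Lambda'$, so both $J$ and $K$ are powers of four. We have

$$g^2\le B',\qquad\frac{KB'}{g^2}=\Lambda'\le\frac\Lambda{1920},\qquad g^2J\le\frac{c_1}{\varepsilon^2},\qquad2KJB'\le n.\tag{9}$$

Put $\phi=g/\sqrt K$. Scaling the inputs and the stabilizer by a common factor leaves $U_t$ and $\Gamma_t$ unchanged. We describe the stream with stabilizer $1/\sqrt K\le\phi$, and obtain the actual stream by multiplying the inputs by $\nu\sqrt K$.

**Step 2: the stream.** There are three phases of $F$ steps each, followed by zero batches up to time $T$. Let $\mathbf e_c$ denote the standard basis of $\mathbb R^B$.

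In Phase 1, every $\delta_i=\mathbf e_1$ and every $x_j=\phi\,\mathbf e_1$. Phase 3 is the same, except that $x_j=\pm\phi\,\mathbf e_1$ with one sign for the whole phase.

Phase 2 encodes $rm$ bits $y_{s,c,j}\in\{0,1\}$, indexed by its steps $s$, the slots $c\le B'$ and the columns $j\le m$. Set

$$x_{s,j}=(g+y_{s,1,j})\,\mathbf e_1+\sum_{c=2}^{B'}(y_{s,c,j}-y_{s,1,j})\,\mathbf e_c .$$

With $\mathbf u_1=\mathbf e_1$ and $\mathbf u_c=\mathbf e_1+\mathbf e_c$ for $c\ge2$, we have $\langle\mathbf u_c,x_{s,j}\rangle=g+y_{s,c,j}$.

Split Phase 2 into $K$ blocks of $J$ steps, and let $\Psi$ be a $J\times J$ Hadamard matrix. Assign one row of the layer to each tuple consisting of a block, a slot $c$, an index $l\le J$ and a sign. There are enough rows by Eq. 9. At the $o$-th step of its block, this row has $\delta=\mathbf u_c$ if $\Psi_{lo}$ has the assigned sign. All other output gradients in Phase 2 are zero.

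After scaling, all entries are integers of absolute value at most $2g\nu\sqrt K\le2\nu\sqrt n\le Q$.

**Step 3: the stream is a $\Lambda$-stream.** Since $\beta_2\ge1/2$ and $F\le1/(1-\beta_2)$, we have $\beta_2^{3F}\ge1/64$. Hence

$$\frac1{64t}\le w^{(2)}_{s,t}\le\frac{64}t\qquad(s\le t\le3F).$$

Phase 1 therefore has total weight at least $1/192$, and $V_t\ge\phi^2/192$ for all $t\le3F$. Also $\|\delta\|^2\le2$ and $\|x\|^2\le4g^2+B'\le5B'$. Thus

$$\Gamma_{t,ij}\le1920\,B'/\phi^2=1920\,KB'/g^2\le\Lambda .$$

After time $3F$, all $\Gamma_{t,ij}$ vanish.

**Step 4: decoding.** Consider time $3F$. In Phase 2, each entry receives at most $J$ nonzero gradients, each of size at most $2g$. Therefore $V_{3F}\le\phi^2+O(Jg^2/F)=O(\phi^2)$, and $H_{3F}=\Theta(\phi)$.

The weights $w^{(1)}_{s,3F}$ are nondecreasing in $s$ and sum to one. So Phase 3 has a known total weight $\bar w\ge1/3$, and each earlier step has weight at most $1/F$. It follows that $|M_{3F}|\le\phi+2gJ/F\le3\phi$, and $|U_{3F}|=O(1)$.

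Given the state after Phase 2, the decoder runs the optimizer through Phase 3 twice, once with each sign. With probability at least $1/3$, both runs are accurate. The two runs have the same $V_{3F}$, and their true updates satisfy

$$U^+_{3F}-U^-_{3F}=2\bar w\phi/H_{3F}=\Theta(1).$$

The decoder knows this difference within $O(\varepsilon)$. For small $\varepsilon_0$, it thus knows each entry of $H_{3F}$ within $O(\varepsilon\phi)$, and each entry of $V_{3F}$ within $O(\varepsilon\phi^2)$.

Fix a block, a slot $c$ and a column $j$. Let $s_1,\dots,s_J$ be the steps of the block, and define

$$f_o=w^{(2)}_{s_o,3F}\,(g+y_{s_o,c,j})^2 .$$

Subtracting the second moments of the two rows with index $l$ and opposite signs cancels Phases 1 and 3 and gives $(\Psi f)_l$. Since $\Psi/\sqrt J$ is orthogonal, the decoder obtains $\hat f$ with $\|\hat f-f\|_2=O(\varepsilon\phi^2)$.

The two possible values of $f_o$ differ by at least $g/(96F)$. Rounding $\hat f_o$ to the nearer one therefore makes at most

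$$O(\varepsilon^2\phi^4F^2/g^2)=O(\varepsilon^2g^2J^2)$$

mistakes. By Eq. 9, this is at most $J/10$ once $c_1$ is small enough. So at least nine tenths of all $rm$ bits are recovered.

**Step 5: counting.** Choose the bits uniformly at random, and fix the randomness of the optimizer and the decoder so that decoding succeeds on at least a third of the strings. The decoder has at most $2^S$ outputs. A Hamming ball of radius $rm/10$ contains at most $2^{rm/2}$ strings. Hence $2^{S+rm/2}\ge2^{rm}/3$. Since $rm\ge8$, we conclude that $S\ge rm/4=\Omega(S^*)$. $\square$

**Proof of Proposition 4.2.** In the first step, take $\delta_i=\mathbf e_1$ and $x_j=\sqrt B\,\mathbf e_1$.

There is a list of $n=8B^2$ vectors in $\{\pm1\}^B$ whose coordinates are uniform and four-wise independent when a vector is drawn uniformly from the list (Alon et al., 1986). In the second step, use this list for the rows of both $\Delta_2$ and $X_2$.

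For $c<c'$, let $\chi_{cc'}\in\{\pm1\}^n$ be the entrywise product of columns $c$ and $c'$ of $\Delta_2$. By four-wise independence, these vectors and the all-ones vector $\mathbf 1$ are mutually orthogonal. With $w=1/(1+\beta_2)\in[1/2,2/3]$,

$$V_2=(1-w)B\,\mathbf 1\mathbf 1^\top+wG_2^2=B\,\mathbf 1\mathbf 1^\top+2w\sum_{c<c'}\chi_{cc'}\chi_{cc'}^\top .$$

The first expression shows that $V_2\ge B/3$ entrywise, so $\Gamma_{2,ij}\le3B$. Also $\Gamma_{1,ij}\le1$.

The second expression shows that $V_2$ has at least $\binom B2$ singular values of size at least $n$, and that $\|V_2\|_F^2\le2B^2n^2$. If $|\tilde V-V_2|\le V_2/4$ entrywise, the Eckart–Young theorem gives

$$\Big(\tbinom B2-\operatorname{rank}\tilde V\Big)n^2\le\|\tilde V-V_2\|_F^2\le\frac{B^2n^2}8 .$$

For $B\ge4$, this implies $\operatorname{rank}\tilde V\ge B^2/4=\Lambda^2/36$. $\square$
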